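\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximate Solution of Trigonometric Constraints on the Whole Real Space Costs One Exponential for Every Two Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interval methods solve quantified constraints on boxes, while applications such as termination analysis quantify over the whole real space. We determine what this change costs for constraints built from polynomials and from sines and cosines of polynomials. Polynomial arithmetic is exact, each sine or cosine value may be perturbed by $\delta$, and the task is to report that a sentence is true or that its worst-case perturbation is false. For prenex sentences with $q$ quantified variables, the necessary and sufficient running time is a tower of exponentials of height $q/2$, up to an additive constant in the height. The problem is therefore \textsc{Tower}-complete. The lower bound holds even for sentences whose truth value is unaffected by errors of size $1/10$.
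\end{abstract}

\section{Problem Description}

Consider a sentence
\[ \varphi \;=\; Q_1y_1\,\dots\,Q_qy_q\;\;\psi(y_1,\dots,y_q), \]
where each $Q_i$ is $\exists$ or $\forall$ and each $y_i$ ranges over all of $\RR$. The formula $\psi$ is built with $\wedge$ and $\vee$ from atoms
\[ P(y,s_1,\dots,s_l)\bowtie 0,\qquad {\bowtie}\in\{<,\leq,=,\neq,\geq,>\}. \]
Here $P$ is a polynomial, and each $s_j$ is the sine or cosine of a polynomial in $y$. Polynomials are written with $+$, $\cdot$ and rational constants. Negations are pushed into the atoms.

Truth of such sentences is undecidable, since the zeros of the sine define the integers (see also~\cite{Richardson}). So we let the trigonometric values be uncertain. Fix a rational $\delta\in(0,1]$. An atom holds \emph{strongly} if it holds for all changes of $s_1,\dots,s_l$ by at most $\delta$, and \emph{weakly} if it holds for some such change. Reading all atoms strongly gives $\varphi^-$, and reading them weakly gives $\varphi^+$. Thus $\varphi^-\Rightarrow\varphi\Rightarrow\varphi^+$, and $(\neg\varphi)^-$ is $\neg(\varphi^+)$. We call $\varphi$ \emph{$\delta$-robust} if $\varphi^-$ and $\varphi^+$ agree.

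The \emph{$\delta$-decision problem} is to return, given $\varphi$ and $\delta$, a correct one of the two answers
\[ \text{``$\varphi$ is true''},\qquad \text{``$\varphi^-$ is false''}. \]
For $\delta$-robust input this decides $\varphi$. An example is
\[ \exists x\,\forall y_1,y_2\quad y_1y_2\leq x\,(y_1^2+y_2^2)\big(2+\cos y_1^2+\cos y_2^2+\cos(y_1^2+y_2^2)\big). \]
The three cosines add up to at least $-3/2$, so for $\delta=1/10$ the sentence holds strongly with $x=5/2$. No finite subdivision of the plane into boxes shows this by direct interval evaluation: on some box the last factor evaluates to $[-1,5]$.

Let $n$ be the length of the input, including $\delta$. Put $\exp_0(t)=t$ and $\exp_{k+1}(t)=2^{\exp_k(t)}$. We prove the following:
\begin{itemize}
\item The $\delta$-decision problem is solvable in time $\exp_{\lceil q/2\rceil+1}(n^{O(1)})$. For a fixed number of quantifier blocks of any length, it is solvable in elementary time (Theorem~\ref{thm:upper}).
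\item For $q=2k+9$ it is hard for nondeterministic time $\exp_k(n^{O(1)})$, even on $\frac1{10}$-robust sentences. Hence it has no elementary algorithm in general (Theorem~\ref{thm:lower}).
\end{itemize}

Our starting point is the work of Hlad{\'\i}k and Ratschan~\cite{HR}. They solve a class of non-polynomial exists-forall constraints on boxes, prove termination for robust input, and point out that termination analysis needs the whole real space. Other interval-based results also assume bounded variables~\cite{Ratschan,FRZ}; see~\cite{GLM} for a recent solver for transcendental constraints.

The closest earlier work is that of Gao, Avigad and Clarke~\cite{GAC}, from whom we take the form of the two answers. For bounded sentences they place the problem, under mild assumptions, in the corresponding level of the polynomial hierarchy. They perturb the constant term of each atom, and show that their problem is undecidable without bounds. A large polynomial factor can make such a perturbation negligible. It does not have this effect on a perturbation of the sine itself. Without sine and cosine, our problem is Tarski's, which is solvable in doubly exponential time whatever the number of quantifiers~\cite{Collins}.

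Several ideas come from elsewhere. Hrushovski~\cite{Hrushovski} eliminates quantifiers approximately for finite fields with an additive character, using equidistribution of curves in a torus. Peterzil and Starchenko~\cite{PS} describe the closure of a semialgebraic set in a torus. Section~\ref{sec:basic} is a quantitative real counterpart of these arguments. Our lower bound follows the plan of Fischer and Rabin~\cite{FR}, who define long initial segments of the integers by short formulas.

Section~\ref{sec:basic} gives an algorithm that spends one exponential per quantifier. Section~\ref{sec:informed} shows how to save every second one. Section~\ref{sec:time} adds up the running time, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

For a real vector $z$, we write $\|z\|$ for the largest distance of a coordinate from $2\pi\ZZ$. Unless a machine or language has been fixed, constants hidden in $O(\cdot)$ are absolute.

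\section{Basic Algorithm}
\label{sec:basic}

\subsection{Tests}

We eliminate quantifiers from the inside out. The intermediate results have the following form. The \emph{size} of a semialgebraic set is the length of a given quantifier-free description over $\QQ$, with exponents in unary. The size of a function is that of its graph.

\begin{definition}
A \emph{test} $\tau$ on $\RR^d$ consists of a list $\PP$ of polynomials over $\QQ$, semialgebraic functions $f=(f_1,\dots,f_K):\RR^d\to\RR^K$ called \emph{phases}, a tolerance $\varepsilon>0$, and a procedure $A(\sigma,w)$. The procedure accepts or rejects a sign vector $\sigma$ of $\PP$ together with a vector $w\in\QQ^K$.

A vector $w\in\QQ^K$ is a \emph{reading} at $x$ if $\|w-f(x)\|\leq\varepsilon$. Let $\tau^-$ be the set of $x$ at which $A$, given the sign vector at $x$, accepts all readings. Let $\tau^+$ be the set of $x$ at which it accepts some reading. The \emph{width} of $\tau$ is $\max\{K,1/\varepsilon\}$. Its \emph{size} is the maximum of the length of $\PP$ and the sizes of the $f_i$.
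\end{definition}

Negating $A$ gives a test $\neg\tau$ with $(\neg\tau)^\pm=\RR^d\setminus\tau^\mp$. Tests $\tau_1,\dots,\tau_p$ with a common tolerance have a \emph{union} $\tau$, which concatenates their polynomials and phases and accepts if one of them accepts. It satisfies $\bigcup\tau_i^-\subseteq\tau^-$ and $\tau^+\subseteq\bigcup\tau_i^+$. Width and size grow by a factor of at most $p$.

A test \emph{represents} a formula $\chi$ if $\chi^-\subseteq\tau^-$ and $\tau^+\subseteq\chi$, where formulas stand for their solution sets. To solve the $\delta$-decision problem, it suffices to run a test representing $\varphi$ on one reading.

We use three standard facts on polynomial formulas of size $S\geq2$ in $v$ variables~\cite{BPR,Collins}. One block of quantifiers can be eliminated in time $S^{v^{O(1)}}$. The realizable sign vectors can be listed within the same time. A cylindrical decomposition, with descriptions of its cells, can be computed in time $S^{2^{O(v)}}$.

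\begin{lemma}
\label{lem:matrix}
A test representing $\psi$, of width and size $2^{n^{O(1)}}$, can be computed in time $2^{n^{O(1)}}$.
\end{lemma}

\begin{proof}
The phases are the arguments of the sines and cosines, and $\varepsilon=\delta/4$. From a reading, compute multiples $\tilde s_j$ of $\delta/4$ with $|\tilde s_j-s_j|\leq\delta/2$. Accept an atom if it holds for all values within $\delta/2$ of the $\tilde s_j$. These values include the true ones and are within $\delta$ of them. So an atom that holds strongly is accepted, and an accepted atom is true. There are $2^{n^{O(1)}}$ possible tuples $\tilde s$, and for each of them one elimination turns acceptance into a sign condition.
\end{proof}

Let $\operatorname{pr}(x,y)=x$, where $y$ is a single variable. Tests $\tau_1,\dots,\tau_p$ \emph{project} a test $\tau$ on $\RR^{d+1}$ if
\[ \operatorname{pr}(\tau^-)\subseteq\bigcup_i\tau_i^-\qquad\text{and}\qquad\bigcup_i\tau_i^+\subseteq\operatorname{pr}(\tau^+). \]
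If $\tau$ represents $\chi$, their union represents $\exists y\,\chi$. For $\forall y\,\chi$ we negate, project, take the union, and negate again. So only projection remains.

\subsection{Windows}

Fix a test $\tau$ on $\RR^{d+1}$, $d<q$, of width at most $W$ and size at most $S$. We may assume that $W\geq2^q$ and $S\geq2$ are integers, that $K\geq1$, and that $\varepsilon=1/W$.

Call a quantity \emph{moderate} if it is at most $S^{W^{O(1)}}$. By the facts above, the following operations on sets in $W^{O(1)}$ variables preserve moderate size and take moderate time: Boolean combinations of moderate length, and quantifier blocks nested to bounded depth. So does cylindrical decomposition in at most $q$ variables. Put
\[ M=16W^4,\quad \MM=\{-M,\dots,M\}^K,\quad C=6|\MM|,\quad H=K\cdot K!\,M^K. \]
By Cramer's rule, if $m\in\MM$ is a combination of linearly independent elements of $\MM$, the absolute values of the coefficients add up to at most $H$.

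Now fix $x$, and write $f(t)$ for $f(x,t)$. A point $t$ is \emph{regular} if it has a neighborhood on which $f$ is twice continuously differentiable and the following have constant sign: the polynomials of $\PP$, and, for all $m,\tilde m\in\MM$,
\[ m\cdot f',\qquad (m\cdot f')^2-(\tilde m\cdot f')^2,\qquad (m\cdot f'')(\tilde m\cdot f')-(m\cdot f')(\tilde m\cdot f''). \]
The set of regular pairs $(x,t)$ has moderate size. For each $x$ only finitely many points are not regular, so their number has a moderate bound $E$.

\begin{definition}
A \emph{window} is a pair $(J,L)$. Here $J=[t_1,t_2]$ is a single point or consists of regular points, $L\subseteq\RR^K$ is a subspace spanned by elements of $\MM$, and
\[ |m\cdot(f(t_2)-f(t_1))|\geq C\quad\text{for all }m\in\MM\setminus L. \]
\end{definition}

The sign vector of $\PP$ is constant on $J$. There are at most $|\MM|^K$ choices of $L$, a moderate number. In a window, only the directions in $L$ restrict the possible readings:

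\begin{lemma}
\label{lem:dense}
Let $(J,L)$ be a window and $w\in\RR^K$. If $\|m\cdot(f(t)-w)\|\leq1$ for all $t\in J$ and $m\in\MM\cap L$, then $\|f(t)-w\|\leq\varepsilon$ for some $t\in J$.
\end{lemma}

\begin{proof}
Write
\[ \Phi(z)=\prod_{i=1}^K\cos^{2M}(z_i/2)=\sum_{m\in\MM}c_m\cos(m\cdot z). \]
The $c_m$ are positive and add up to $1$, and $c_0\geq1/|\MM|$. If $\|z\|>\varepsilon$, then
\[ \Phi(z)\leq e^{-M\varepsilon^2/4}=e^{-4W^2}<\frac1{2|\MM|}. \]
So it suffices to find $t\in J$ with $\Phi(f(t)-w)\geq1/(2|\MM|)$. The terms with $m\in L$ are nonnegative on $J$, and hence contribute at least $c_0$. This settles the case $L=\RR^K$.

Otherwise, choose $m_0\in\MM\setminus L$ with the least $|m_0\cdot f'|$. By regularity, one choice works on all of $J$. Use $u=m_0\cdot f(t)$ as the parameter; it runs through an interval of length at least $C$. For $m\in\MM\setminus L$, the derivative of $m\cdot f$ with respect to $u$ is monotone and has absolute value at least $1$. Under these conditions van der Corput's lemma~\cite[Ch.~VIII]{Stein} gives $|\int\cos(m\cdot(f-w))\,du|\leq3$. So the mean of $\Phi(f-w)$ with respect to $u$ is at least $c_0-3/C\geq1/(2|\MM|)$.
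\end{proof}

\subsection{Eliminating a Quantifier}

\begin{definition}
For fixed $x$, a vector $a\in\RR^K$ \emph{$\Gamma$-anchors} $y\in\RR$ if there is a window $(J,L)$, with the same sign vector as $y$, such that
\[ |m\cdot(f(t)-f(y))|\leq\tfrac12\quad\text{and}\quad|m\cdot(f(y)-a)|\leq\Gamma \]
for all $t\in J$ and $m\in\MM\cap L$. An \emph{anchor system} is a list of semialgebraic maps $a_1,\dots,a_p:\RR^d\to\RR^K$ of moderate size, together with a moderate $\Gamma$, such that for all $x,y$ some $a_i(x)$ $\Gamma$-anchors $y$.
\end{definition}

This definition uses absolute values and no reduction modulo $2\pi$, so anchoring is a semialgebraic condition. The anchors will be the new phases.

\begin{lemma}
\label{lem:project}
From an anchor system $a_1,\dots,a_p$ one can compute tests $\tau_1,\dots,\tau_p$ that project $\tau$. Each has width $W^{O(1)}$ and moderate size, is computed in moderate time, and calls $A$ a moderate number of times.
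\end{lemma}

\begin{proof}
First suppose that $L$ is spanned by elements of $\MM$ and that $|m\cdot z|\leq\Gamma$ on $\MM\cap L$. We claim that $z$ is congruent, modulo $2\pi\ZZ^K\cap L^\perp$, to a vector $z'$ whose coordinates have a moderate bound $\Gamma'$. Take a basis of $L$ in $\MM$ as the rows of a matrix, and choose a nonzero maximal minor $\Delta$. For each coordinate outside the minor, $L^\perp$ contains an integer vector that is $\Delta$ there and zero at the other coordinates outside the minor. Use these vectors to reduce those coordinates of $z$ to at most $\pi|\Delta|$ in absolute value. Cramer's rule then bounds the remaining ones.

The test $\tau_i$ has phases $a_i$ and tolerance $\varepsilon'=1/(8KM)$. Let $b$ range over the points of $\varepsilon'\ZZ^K$ with coordinates bounded by $\Gamma'+1$, and $\sigma$ over the realizable sign vectors of $\PP$. Let $X_{\sigma,b}$ be the set of $x$ that have a window $(J,L)$ with sign vector $\sigma$ and
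\[ |m\cdot(f(t)-a_i(x)-b)|\leq\tfrac34\qquad(t\in J,\ m\in\MM\cap L). \]
These sets are moderate in number and size. The polynomials describing them are the polynomials of $\tau_i$. The test accepts a reading $w'$ if, for some $\sigma$ and $b$, we have $x\in X_{\sigma,b}$ and $A(\sigma,w'+b)$ accepts.

Suppose that $\tau_i$ accepts a reading $w'$ at $x$, and put $w=w'+b$. On the corresponding window, $\|m\cdot(f(t)-w)\|\leq\frac34+\frac18$ for $m\in\MM\cap L$. By Lemma~\ref{lem:dense}, $w$ is a reading at some $(x,t)$ with sign vector $\sigma$. Hence $x\in\operatorname{pr}(\tau^+)$.

Conversely, let $(x,y)\in\tau^-$ have sign vector $\sigma$, and let $a_i(x)$ anchor $y$ through $(J,L)$. Reduce $z=f(y)-a_i(x)$ to $z'$ as above, and choose $b$ within $\varepsilon'$ of $z'$ in each coordinate. For $t\in J$ and $m\in\MM\cap L$,
\[ |m\cdot(f(t)-a_i(x)-b)|=|m\cdot(f(t)-f(y))+m\cdot(z'-b)|\leq\tfrac12+\tfrac18. \]
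So $x\in X_{\sigma,b}$. Every reading $w'$ of $\tau_i$ at $x$ satisfies $\|w'+b-f(y)\|\leq2\varepsilon'\leq\varepsilon$, so $A(\sigma,w'+b)$ accepts. Hence $x\in\tau_i^-$.
\end{proof}

\begin{lemma}
\label{lem:many}
An anchor system with moderate $p$ can be computed in moderate time.
\end{lemma}

\begin{proof}
Fix $x$ and put $\eta=1/(2H)$. Let $T_0$ consist of $0$, the non-regular points, their translates by $\pm1$, and their pairwise midpoints. This set meets every maximal interval of regular points. Let $T_{j+1}$ consist of $T_j$ and all regular $t$ such that, for some $t'\in T_j$ and $m\in\MM$,
\[ m\cdot f'(t)\neq0\quad\text{and}\quad m\cdot(f(t)-f(t'))\in\eta\ZZ\cap[-C,C]. \]
Each $T_j$ is finite. Membership in $T_K$ asserts the existence of a chain $t_0,\dots,t_K$, which takes one quantifier block. So $\{(x,t):t\in T_K\}$ has moderate size, and $|T_K|$ has a moderate bound $p$. Let $a_i(x)$ be the value of $f$ at the $i$-th smallest point of $T_K$, or at the largest if there are fewer. By cylindrical decomposition, these maps have moderate size.

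A non-regular $y$ is anchored by $f(y)$ through the window $(\{y\},\RR^K)$. For regular $y$, let $I_0$ be the maximal interval of regular points containing $y$. Choose $t_0\in T_0\cap I_0$ and put $L_0=\{0\}$.

Suppose that $y\in I_j$ and $t_j\in T_j\cap I_j$, and that for some $m\in\MM\setminus L_j$ the monotone function $m\cdot f$ varies by at most $C$ on $I_j$. Then put
\[ I_{j+1}=\{t\in I_j:|m\cdot(f(t)-f(y))|\leq\eta\},\qquad L_{j+1}=L_j+\RR m. \]
By the intermediate value theorem, $I_{j+1}$ contains a point $t_{j+1}\in T_{j+1}$ between $t_j$ and $y$. If $m\cdot f$ is constant, take $t_{j+1}=t_j$.

This process stops at some $j\leq K$. Then $m\cdot f$ varies by more than $C$ on $I_j$ for all $m\in\MM\setminus L_j$, so $(J,L_j)$ is a window for some $J\subseteq I_j$. For $m\in\MM\cap L_j$ and $t\in I_j$ we have $|m\cdot(f(t)-f(y))|\leq H\eta=\frac12$. So $f(t_j)$ anchors $y$ with $\Gamma=\frac12$.
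\end{proof}

\section{An Informed Choice of Anchors}
\label{sec:informed}

\subsection{Basic Idea}

The cost $S^{W^{O(1)}}$ of a projection is exponential in the width, but only polynomial in the size. Lemma~\ref{lem:many} makes both exponentially large, because it treats every $m\in\MM$ separately. We now show that polynomially many anchors suffice when $S\leq W$. The size still becomes exponential, but the width stays polynomial, so the next quantifier costs no further exponential.

For this we need to know that a combination $m\cdot f$ that is almost constant on a short interval cannot vary too much nearby. Inequalities of this kind are known for algebraic functions in terms of their degree~\cite{RY}. However, a sum of $K$ algebraic functions can have degree exponential in $K$, which would cancel the saving. We need a bound in terms of the summands.

\subsection{Exploiting Structure}

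Let $F\in\CC[z,u]$ be squarefree, of positive degree in $u$ and of total degree at most $D$, where $D\geq2$. Let $\Sigma_0$ be the set of the $O(D^2)$ zeros of its leading coefficient and its discriminant with respect to $u$. On a disc missing $\Sigma_0$, the roots of $F(z,\cdot)$ are holomorphic functions of $z$. For a closed disc $\Delta$, let $t\Delta$ be the concentric disc with $t$ times the radius.

\begin{lemma}
\label{lem:doubling}
There is $Z=D^{O(1)}$ such that, whenever $100\Delta$ misses $\Sigma_0$, every linear combination $g$ of the roots of $F$ with constant coefficients satisfies
\[ \max_{2\Delta}|g|\leq2^Z\max_\Delta|g|. \]
\end{lemma}

The proof factors a differential operator through Wronskians, a classical device also used to count zeros of Abelian integrals~\cite{NY}. The polynomial bound on $Z$ comes from the choice of basis.

\begin{proof}
We may assume that $\Delta$ is the unit disc. Let $e(z)$ be the vector of all roots, and let $r\leq D$ be the dimension of their span. For $1\leq j\leq r$ put $\omega_j=e\wedge e'\wedge\dots\wedge e^{(j-1)}$. This is not identically zero. Analytic continuation permutes the coordinates of $e$, so the Euclidean norm $|\omega_j|$ is single-valued on $\CC\setminus\Sigma_0$.

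\emph{A good point.} The roots are $O(|z-\sigma|^{-D})$ near $\sigma\in\Sigma_0$ and $O(|z|^D)$ at infinity. By Cauchy's estimates, $|\omega_j|$ is $O(|z-\sigma|^{-2D^2})$ and $O(|z|^{D^2})$, respectively. Put $Q=\prod_{\sigma\in\Sigma_0}(z-\sigma)^{2D^2}$. Then $u_j=\log|Q\omega_j|$ extends to a subharmonic function on $\CC$, and $u_j\leq B_0\log|z|+\mathrm{const}$ near infinity, with $B_0=D^{O(1)}$.

The function $\mu_j(t)=\max_{t\Delta}u_j$ is convex in $\log t$, so its slope is at most $B_0$. Hence $\mu_j(21)-\mu_j(1/4)=O(B_0)$. Consider the disc of radius $3/4$ around a point where $\mu_j(1/4)$ is attained. It contains $\frac12\Delta$. By the sub-mean value inequality on this disc, the nonnegative function $\mu_j(21)-u_j$ has mean $O(B_0)$ on $\frac12\Delta$. Summing over $j$, we find $z_0\in\frac12\Delta$ at which all these functions are $O(rB_0)$. On $21\Delta$, $|Q|$ varies by a factor of at most $2^{\deg Q}$. Therefore
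\[ \max_{21\Delta}|\omega_j|\leq 2^B|\omega_j(z_0)|\qquad(1\leq j\leq r),\qquad B=D^{O(1)}. \]

\emph{A good basis.} Apply Gram--Schmidt to $e(z_0),\dots,e^{(r-1)}(z_0)$ to obtain orthonormal vectors $v_1,\dots,v_r$. Put $g_j=\langle e,v_j\rangle$. The Wronskian of $g_1,\dots,g_j$ is
\[ Y_j=\langle\omega_j,v_1\wedge\dots\wedge v_j\rangle. \]
So $|Y_j|\leq|\omega_j|$, with equality at $z_0$. In particular the $g_j$ are a basis of the span of the roots, and $|Y_j|\leq2^B|Y_j(z_0)|$ for $|z-z_0|\leq20$.

By Jensen's formula, $Y_j$ has $O(B)$ zeros $\zeta$ with $|\zeta-z_0|\leq10$. By Landau's lemma~\cite[\S3.9]{Titchmarsh}, summing over these zeros,
\[ \frac{Y_j'(z)}{Y_j(z)}=\sum_\zeta\frac1{z-\zeta}+O(B)\qquad(|z-z_0|\leq5). \]
Let $n_0$ be the total number of these zeros for all $j$, and let $\kappa=1/(8n_0+8)$. Choose a circle $|z|=t$ with $2\leq t\leq3$, and a line $\operatorname{Im}z=s$ with $0\leq s\leq\frac12$, both at distance at least $\kappa$ from all these zeros. At points of $4\Delta$ within $\kappa/2$ of the circle or the line, $|Y_j'/Y_j|\leq D^{O(1)}$.

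\emph{Propagation.} Put $Y_0=1$ and $\alpha_j=Y_{j+1}'/Y_{j+1}-Y_j'/Y_j$. Let $\mathcal L_j$ be the monic differential operator of order $j$ that annihilates $g_1,\dots,g_j$. Since $\mathcal L_jg_{j+1}=Y_{j+1}/Y_j$, we have $\mathcal L_{j+1}=(\partial-\alpha_j)\mathcal L_j$. So the functions $h_j=\mathcal L_jg$ satisfy
\[ h_0=g,\qquad h_j'=\alpha_jh_j+h_{j+1},\qquad h_r=0. \]
Apply Cauchy's estimate repeatedly on discs around $z_1=is$, starting with radius $\kappa/2$ and shrinking by $\kappa/(2r)$ each time. This gives $|h_j(z_1)|\leq D^{O(j)}\max_\Delta|g|$ for $j<r$. Now follow the line from $z_1$ to the circle, and go around the circle. The path has bounded length, and the coefficients of the linear system are bounded by $D^{O(1)}$ along it. Gronwall's inequality gives $|g|\leq2^{D^{O(1)}}\max_\Delta|g|$ on the circle. The maximum principle finishes the proof.
\end{proof}

Let $J$ be a diameter of $\Delta$. The two-constants theorem on $2\Delta\setminus J$ gives $\max_\Delta|g|\leq(\max_J|g|)^\theta(\max_{2\Delta}|g|)^{1-\theta}$ with an absolute $\theta>0$. So, under the assumptions of Lemma~\ref{lem:doubling},
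\begin{equation}
\label{eq:diameter}
\max_\Delta|g|\leq2^{O(Z)}\max_J|g|.
\end{equation}

\subsection{Choosing the Anchors}

We now attach anchors to the discs and annuli between the singularities of $f$. This is the one-dimensional case of the cells of Binyamini and Novikov~\cite{BN}.

\begin{lemma}
\label{lem:few}
If $S\leq W$, an anchor system with $p=W^{O(1)}$ can be computed in moderate time.
\end{lemma}

\begin{proof}
Here moderate means $2^{W^{O(1)}}$. We first show that anchors exist for each fixed $x$.

Substitute $x$ into $\PP$ and into the polynomials describing the graphs $u=f_i(x,z)$. Multiply those that remain nonzero, multiply by $u-1$, and let $F(z,u)$ be the squarefree part. Its degree is at most $D=W^{O(1)}$. Let $\Sigma$ consist of $0$, the points of $\Sigma_0$, and their real parts.

Over a real interval missing $\Sigma$, all these polynomials have constant sign on each real root of $F$ and between consecutive real roots. So on such an interval the signs of $\PP$ are constant, and each $f_i$ is a single root of $F$. Since $1$ is also a root, Lemma~\ref{lem:doubling} applies to $m\cdot f$ minus any constant, and to the continuations of this function.

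Real points $y\in\Sigma$ are anchored by $f(y)$. For real $y\notin\Sigma$, a nearest point $c\in\Sigma$ is real. Put $\rho=|y-c|$ and $r_0=\rho/1000$, and define the seminorms
\[ \nu_r(m)=\max_{|z-y|\leq r}|m\cdot(f(z)-f(y))|\qquad(0<r\leq r_0). \]

\emph{Step 1: There are $O(|\Sigma|^2)$ vectors such that, for every real $y\notin\Sigma$, one of them, say $a$, satisfies}
\begin{equation}
\label{eq:anchor}
|m\cdot(f(y)-a)|\leq2^{W^{O(1)}}\nu_{r_0}(m)\qquad\text{for all }m\in\MM.
\end{equation}

Suppose first that some $\sigma\in\Sigma$ has distance $\ell\in[\rho/2,2\rho]$ from $c$. Then $y$ is within $r_0$ of one of the points $y'=c+k\ell/2000$, where $k$ is an integer with $|k|\leq4000$. Take $a=f(y')$. This uses $O(1)$ vectors for each pair $c,\sigma$.

Otherwise the circle $|z-c|=\rho$ has distance more than $\rho/2$ from $\Sigma$. Consider the maximal open annulus around $c$ that contains this circle and misses $\Sigma$. Continue $f$ into it from the real segment containing $y$. Each $f_i$ is then a Laurent series in $(z-c)^{1/k_i}$ for some $k_i\leq D$. Let $a$ be the real part of the vector of constant terms. It depends only on $c$, the annulus, and the side of $c$ on which $y$ lies.

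Let $g=m\cdot(f-f(y))$, and let $T$ denote continuation once around the circle. The operator
\[ \prod_{k=1}^D\frac{1+T+\dots+T^{k-1}}{k} \]
removes the terms of $g$ with non-integer exponents and fixes the others. Averaging the result over the circle gives the constant term of $g$. That term is therefore an average of values that $g$ takes during at most $D^2$ turns. Follow these turns by $O(D^2)$ discs of radius $r_0$, centered on the circle, starting at $y$, and each contained in the double of its predecessor. Lemma~\ref{lem:doubling} bounds $|g|$ on all of them by $2^{O(D^2Z)}\nu_{r_0}(m)$. This proves~\eqref{eq:anchor}.

\emph{Step 2: The vector $a$ anchors $y$ with moderate $\Gamma$.}

For each $r\leq r_0$, the interval $[y-r,y+r]$ contains an interval $J_r=[t_1,t_2]$ of regular points of length $r/(E+1)$. On it, $g=m\cdot(f-f(t_1))$ is monotone. Apply~\eqref{eq:diameter} to the disc with diameter $J_r$. Then double this disc $O(\log(E+2))$ times, until its radius first reaches at least $2r$. Since $201r<\rho$, Lemma~\ref{lem:doubling} applies each time. We obtain a moderate $G\geq1$, independent of $r$, such that
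\begin{equation}
\label{eq:remez}
\nu_r(m)\geq G\quad\Longrightarrow\quad|m\cdot(f(t_2)-f(t_1))|\geq C.
\end{equation}

Put $\lambda=1/(2HG)$ and $r_k=\lambda^kr_0$. The Schwarz lemma gives $\nu_{r_{k+1}}\leq\lambda\nu_{r_k}$. Let $L_k$ be the span of those $m\in\MM$ with $\nu_{r_k}(m)<G$. These spaces increase with $k$, so $L_k=L_{k+1}$ for some $k\leq K$. Call this space $L$ and put $r=r_{k+1}$.

For $m\in\MM\setminus L$ we have $\nu_r(m)\geq G$. By~\eqref{eq:remez}, $(J_r,L)$ is a window, and it has the sign vector of $y$. For $m\in\MM\cap L$ we have $\nu_{r_k}(m)\leq HG$, and hence $\nu_r(m)\leq\frac12$. This is the first inequality required of an anchor. Doubling $\lceil(K+1)\log_2(1/\lambda)\rceil$ times at most shows that $\nu_{r_0}(m)$ is moderate for these $m$. So~\eqref{eq:anchor} gives the second inequality.

\emph{Step 3: Dependence on $x$.}

The bounds $p$ and $\Gamma$ just obtained depend only on $W$. So for every $x$, the set of tuples $(a_1,\dots,a_p)\in\RR^{pK}$ such that each $y$ is $\Gamma$-anchored by some $a_i$ is nonempty. Every tuple in its closure has the same property with $\Gamma+1$. Among the tuples of least Euclidean norm in the closure, select the lexicographically least. This defines the tuple from $x$ by quantifier blocks of bounded depth in $W^{O(1)}$ variables. The resulting maps $a_i$ therefore have moderate size and can be computed in moderate time.
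\end{proof}

\section{Running Time}
\label{sec:time}

\begin{theorem}
\label{thm:upper}
For sentences of the form given in Section~1 with $q$ quantified variables, the $\delta$-decision problem can be solved in time $\exp_{\lceil q/2\rceil+1}(n^{O(1)})$. If the quantifiers form $b$ blocks, it can also be solved in time $\exp_{b+2}(n^{O(1)})$.
\end{theorem}

\begin{proof}
Start with the test of Lemma~\ref{lem:matrix}, and a sufficiently large bound $N_0=2^{n^{O(1)}}$ on its width and size. Given a test of width and size at most $N\geq N_0$, eliminate the next two quantifiers as follows.
\begin{enumerate}
\item Use Lemmas~\ref{lem:few} and~\ref{lem:project} with $W=S=N$, and take the union. The result has width $N^{O(1)}$ and size $2^{N^{O(1)}}$.
\item Use Lemmas~\ref{lem:many} and~\ref{lem:project}, and take the union. Width and size are at most $(2^{N^{O(1)}})^{N^{O(1)}}=2^{N^{O(1)}}$.
\end{enumerate}
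Universal quantifiers are handled by negating before and after. So the bounds obey $N_{j+1}=2^{N_j^c}$ for an absolute constant $c$. If $N_0\geq c+1$, then $N_{j+1}^{c+1}\leq2^{N_j^{c+1}}$. After $h=\lceil q/2\rceil$ rounds we have
\[ N_h\leq\exp_h(N_0^{c+1})=\exp_{h+1}(n^{O(1)}). \]
Each round takes time polynomial in its resulting bound.

The phases of the final test are real algebraic numbers. Approximate them by rationals and run the test. Its calls to earlier tests have depth $O(q)$ and branching $N_h^{O(1)}$, and involve numbers with $N_h^{O(1)}$ bits. The total time is $N_h^{O(q)}$, which is within the first bound.

For the second bound, treat a block by applying Lemmas~\ref{lem:many} and~\ref{lem:project} to each test of the current list separately. Take the union only at the end of the block. Each variable replaces $W$ by $W^{O(1)}$ and $S$ by $S^{W^{O(1)}}$, and multiplies the length of the list by at most $S^{W^{O(1)}}$. So a block replaces $N$ by $2^{N^c}$, now with $c=2^{O(q)}$. The same calculation gives $\exp_b(N_0^{c+1})\leq\exp_{b+2}(n^{O(1)})$.
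\end{proof}

Running the algorithm on $\varphi$ and $\neg\varphi$ with $\delta=1,\frac12,\frac14,\dots$, until one of them is reported true, never gives a wrong answer. It terminates whenever $\varphi$ is $\delta$-robust for some $\delta$.

\section{Lower Bound}
\label{sec:lower}

In this section $\delta=1/10$. We show that two quantifiers can turn a finite set of exactly known numbers into an exponentially larger one, although the cosine is known only roughly. Write $d(s)$ for the distance from $s$ to $\ZZ$.

\begin{lemma}
\label{lem:lcm}
Let $m$ be a positive integer. If $d(s/l)\leq1/8$ for $l=1,\dots,m^2$, then the integer $k$ nearest to $s$ is divisible by $\operatorname{lcm}(1,\dots,m)$.
\end{lemma}

\begin{proof}
We have $d(k/l)\leq1/4$ for all $l\leq m^2$. Let $2^I$ be the largest power of two not exceeding $m$. If $i<I$ and $2^i$ divides $k$, then $k/2^{i+1}$ is a multiple of $1/2$ within $1/4$ of $\ZZ$, and hence an integer. So $2^I$ divides $k$.

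Let $1\leq p\leq m$, and put $\theta=k/(2^Ip)$. This is a multiple of $1/p$, and $d(2^i\theta)\leq1/4$ for $0\leq i\leq I$. Since $d(2\beta)=2d(\beta)$ whenever $d(\beta)\leq1/4$, we get $d(\theta)\leq2^{-I}/4<1/p$. So $\theta$ is an integer, and $p$ divides $k$.
\end{proof}

Fix an integer $e_0\geq3$ and put $e_j=\exp_j(e_0)$. Define
\begin{align*}
R_0(w)&:\quad\bigvee_{l=1}^{16e_0^2}\;lw=1,\\
R_{j+1}(w)&:\quad\forall t\,\exists u\;\Big[\cos t\geq\tfrac12\;\vee\;\big(R_j(u)\wedge\cos(twu)\leq\tfrac56\big)\Big].
\end{align*}
The formula $R_j$ has a prenex form with $2j$ quantifiers, of length polynomial in $e_0$ and $j$.

\begin{lemma}
\label{lem:sets}
The weak solution set $R_j^+$ is a finite set of nonzero rationals. For some $\lambda_j>0$, the strong solution set $R_j^-$ contains $\lambda_j/l$ for $l=1,\dots,16e_j^2$.
\end{lemma}

\begin{proof}
Both claims are clear for $j=0$. Assume them for $j$.

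Choose positive integers $Q,U$ with $R_j^+\subseteq\frac1Q\ZZ\cap[-U,U]$, and let $w\in R_{j+1}^+$. Suppose that $|tw|\leq1/(4U)$ or $tw\in2\pi Q\ZZ$. Then $\cos(twu)>\frac56+\delta$ for all $u\in R_j^+$, so $\cos t\geq\frac12-\delta>0$. Taking $t=\pi$ shows that $|w|>1/(4\pi U)$. Taking $t=2\pi kQ/w$ shows that $\cos(2\pi kQ/w)>0$ for all integers $k$, which forces $Q/w\in\ZZ$. This leaves finitely many values of $w$, all of them nonzero rationals.

For the second claim put $m=4e_j$, $\Lambda=\operatorname{lcm}(1,\dots,m)$ and $\lambda_{j+1}=\Lambda/\lambda_j$. Let $w=\lambda_{j+1}/l'$ with $l'\in\{1,\dots,\Lambda\}$, and let $t$ be arbitrary. If $\cos(twu)\leq\frac56-\delta$ for some $u=\lambda_j/l$ with $l\leq m^2$, the second disjunct holds strongly. Otherwise all these cosines exceed $\frac{11}{15}>\cos\frac\pi4$, so Lemma~\ref{lem:lcm} applies to $s=tw\lambda_j/(2\pi)$. Thus $s$ is within $1/8$ of $\Lambda\ZZ$, and $t/(2\pi)=sl'/\Lambda$ is within $1/8$ of $\ZZ$. Then $\cos t\geq\cos\frac\pi4>\frac12+\delta$, and the first disjunct holds strongly.

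Finally, $\Lambda\geq2^{m-1}$ (see~\cite{Farhi}), and $2^{4e_j-1}\geq16e_{j+1}^2$ because $e_j\geq3$.
\end{proof}

The class \textsc{Tower}~\cite{Schmitz} consists of the languages decidable in time $\exp_{h(n)}(1)$ for some elementary function $h$. Hardness for it refers to reductions in elementary time.

\begin{theorem}
\label{thm:lower}
Let $k\geq1$. Every language in nondeterministic time $\exp_k(n^{O(1)})$ reduces in polynomial time to the truth of $\frac1{10}$-robust sentences with $2k+9$ quantified variables. With no bound on the number of variables, deciding $\frac1{10}$-robust sentences is \textsc{Tower}-hard.
\end{theorem}

\begin{proof}
Fix a nondeterministic one-tape machine, and an input on which all runs stop within $T$ steps. Modify the machine so that accepting runs idle forever and rejecting runs get stuck. The standard encoding by tilings~\cite{vEB} gives a finite set of colors $\{1,\dots,\kappa\}$, a set of allowed triples (a cell, its right neighbor, its upper neighbor), and a word $c_1\dots c_{n'}$ of length $O(n)$ computed from the input. Call a coloring \emph{valid} if it uses only allowed triples and its first row starts with this word. If the input is accepted, the positive quadrant has a valid coloring. If not, a corner square of side $O(T+n)$ has none. Choose $e_0$ polynomial in $n$ so that $e_k$ is at least this side.

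We store a coloring in one real number $X$. With further variables $\alpha,\beta,\gamma$, put
\[ \omega(i,j,c)=\frac1{(\alpha+i)(\beta+j)(\gamma+c)}. \]
Let ``$(i,j)$ has color $c$'' stand for
\[ \cos\big(X\omega(i,j,c)\big)\geq\tfrac12\;\wedge\;\bigwedge_{c'\neq c}\cos\big(X\omega(i,j,c')\big)\leq-\tfrac12. \]
Even when read weakly, this holds for at most one $c$. Let $\mathrm{Loc}$ say that $(i,j)$, $(i+1,j)$, $(i,j+1)$ have colors forming an allowed triple, and that, for each $l\leq n'$, if $(i,j)=(l,1)$ then $(i,j)$ has color $c_l$.

To remove the divisions, use a variable $v$ with $vP=1$, where
\[ P=(\alpha+i)(\alpha+i+1)(\beta+j)(\beta+j+1)\prod_{c=1}^\kappa(\gamma+c). \]
Each $\omega$ in $\mathrm{Loc}$ is then $v$ times a polynomial. The sentence is
\begin{multline*}
\exists X,\alpha,\beta,\gamma\;\;\forall i,j,w,v\;\;\exists w'\quad \alpha>0\wedge\beta>0\wedge\gamma>0\;\wedge\\
\Big[i<1\vee j<1\vee vP\neq1\vee\big(w'\in\{w,iw,jw\}\wedge\neg R_k(w')\big)\vee\mathrm{Loc}\Big].
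\end{multline*}
Its prenex form has $2k+9$ quantifiers.

Suppose that the input is accepted, and fix a valid coloring of the quadrant. For the sentence to hold strongly, we need $\mathrm{Loc}$ to hold strongly whenever $i,j\geq1$, $vP=1$ and $w,iw,jw\in R_k^+$. By Lemma~\ref{lem:sets}, this concerns finitely many rational pairs $(i,j)$. Choose $\alpha,\beta,\gamma$ positive and algebraically independent. The numbers $\omega(i,j,c)$ for distinct rational triples are then linearly independent over $\QQ$. By Kronecker's theorem, a suitable $X$ brings any finitely many of the $X\omega(i,j,c)$ arbitrarily close to prescribed values modulo $2\pi$. Prescribe $0$ if $c$ is the color of $(\lfloor i\rfloor,\lfloor j\rfloor)$, and $\pi$ otherwise. Then the sentence holds strongly.

Conversely, suppose that the sentence holds weakly. For integers $1\leq i,j\leq e_k$, take $w=\lambda_k/(ij)$ and $v=1/P$. By Lemma~\ref{lem:sets}, $w,iw,jw\in R_k^-$, so $\mathrm{Loc}$ holds weakly. This gives a valid coloring of the square of side $e_k$, and the input is accepted.

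Hence the sentence is $\frac1{10}$-robust, and it is true exactly for accepted inputs. Its construction takes time polynomial in $n$, $e_0$ and $k$. Letting $k$ be an elementary function of $n$ gives \textsc{Tower}-hardness.
\end{proof}

The same proof shows that the prefix exists-forall, with blocks of unbounded length, is already hard for nondeterministic exponential time. Omit $w$, $w'$ and $R_k$. Instead, require $\mathrm{Loc}$ whenever $vP=1$ and $i-1$, $j-1$ have the form $\sum_{l<e_0}2^lb_l$, with universally quantified $b_l$ satisfying $b_l^2=b_l$.

\section{Conclusion}
\label{sec:conclusion}

For polynomial constraints with sines and cosines of polynomials, and with a fixed error allowed in each trigonometric value, quantification over the whole real space costs one exponential for every two variables. The two proofs show the same mechanism. One quantifier turns a finite set of numbers into as many phases, and the next turns these phases into exponentially many new numbers. The algorithm is meant to establish the bound, and we have not implemented it.

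The following questions remain open here:
\begin{itemize}
\item What is the cost per block of quantifiers, as opposed to per variable? Theorems~\ref{thm:upper} and~\ref{thm:lower} place it between one half of a level and one level of the tower. A version of Lemma~\ref{lem:few} in several variables could close this gap.
\item How hard is the class of~\cite{HR}, with trigonometric coefficients, on the whole real space? Theorem~\ref{thm:upper} gives an elementary bound. Our hard exists-forall instances lie outside this class, since their existential variables occur inside cosines.
\item Does the height $q/2$ persist if an approximately evaluated exponential function is added?
\end{itemize}

\end{document}
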